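# Conditional Superquadratic Lower Bounds for Exactly Counting Markov Equivalent DAGs via Prime Gadgets

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a Markov equivalence class measures how much causal structure the data leave undetermined. Liu, He and Guo (2025) reduced one step of the Clique-Picking algorithm for this size to quadratic cost, which raises the question of whether the whole count can be made quadratic. We give a conditional negative answer, even when that step is free. We construct chordal graphs whose class size, taken modulo many small primes, reveals the number of triangles at every vertex of another graph. Under the combinatorial clique hypothesis, combinatorial algorithms therefore need time $|V|^{3-o(1)}$, even when $|E|\le 2|V|$ and all cliques are small. More precisely, they need time $|V|^{2+\beta-o(1)}$ when the answer has up to $|V|^\beta$ bits, for each $0<\beta\le1$. On dense graphs, unrestricted algorithms need time $|V|^{\omega-o(1)}$ if the triangle detection hypothesis holds and the matrix multiplication exponent satisfies $\omega>2$. A transfer algorithm attains the combinatorial bounds, and attains the exponent $\omega$ on graphs with $|V|^{o(1)}$ distinct separator sizes.

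## 1. Introduction

A directed acyclic graph (DAG) describes which variables directly cause which others. Conditional independencies determine such a graph only up to its Markov equivalence class (MEC) (Verma & Pearl, 1990; Andersson et al., 1997). The number of DAGs in the class is used to choose interventions (He & Geng, 2008) and to weight possible causal effects (Maathuis et al., 2009).

Algorithms for this number have improved steadily. He et al. (2015) split the class according to its source vertex. Ghassami et al. (2019) and Talvitie & Koivisto (2019) added clique trees and dynamic programming. Wienöbst et al. (2023) obtained the first polynomial bound, $\mathcal O(|V|^4)$, with the Clique-Picking algorithm. Liu et al. (2025) then transferred information between neighbouring root cliques, so that one step of Clique-Picking costs $\mathcal O(m^2)$ on a graph with $m$ maximal cliques.

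How far can this go? The entire count can be done in $\mathcal O(m^2)$ arithmetic operations, as we show in Section 7, and the answer has only $\mathcal O(|V|\log|V|)$ bits. One might therefore expect nearly quadratic time, at least on sparse graphs. Our main result is that the digits of the answer are an obstacle of their own. They can hold the outcomes of many different quadratic computations, which together count triangles and larger cliques.

The contributions are the following. The hypotheses are stated in Section 2.3.

1. One exact count on $\mathcal O(\nu\log\nu)$ vertices yields the number of triangles at every vertex of a $\nu$-vertex graph. This remains true when the clique tree and all containments between its separators and cliques are supplied for free (Theorem 4.1).

2. One exact count on a *sparse* graph yields the number of large cliques of another graph. Under the combinatorial clique hypothesis, combinatorial algorithms then need time $|V|^{2+\beta-o(1)}$ for an answer of up to $|V|^\beta$ bits, and cubic time overall (Theorem 4.2).

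3. Both reductions apply to the exact probability of a single edge direction (Corollary 4.3).

4. To show that these exponents cannot be raised, we give an algorithm with running time $\widetilde{\mathcal O}(|V|+|E|+m^2\log \mathrm{Size}(G))$. With fast matrix multiplication it has exponent $\omega$ on graphs with $|V|^{o(1)}$ distinct separator sizes, which include those of Theorem 4.1 (Theorem 7.3).

We know of no published superquadratic lower bound for this problem, but several ingredients have precedents. Kratsch & Spinrad (2006) used triangles as a source of hardness for structural graph problems, and Abboud et al. (2018) used cliques for parsing. The reduction from cliques to triangles is due to Nešetřil & Poljak (1985). Encoding sets as neighbourhoods in a central clique is standard in quadratic lower bounds (Borassi et al., 2016). Making unwanted terms of a count vanish modulo a prime appears in Brightwell & Winkler (1991), who build a separate instance for each prime. Our new ingredient is a gadget of logarithmic size that lets one MEC serve many primes at once.

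Section 2 fixes notation, and Section 3 recalls Clique-Picking. Section 4 states the lower bounds, and Sections 5 and 6 develop the reduction. Section 7 gives the matching algorithm. All proofs are in Appendix B.

## 2. Preliminaries

### 2.1. Markov Equivalent DAGs

A MEC is represented by its essential graph, whose undirected components are undirected connected chordal graphs (UCCGs). The size of the class is a product over these components, and each UCCG is itself an essential graph (Andersson et al., 1997). We therefore work with a UCCG $G=(V,E)$.

The DAGs in its class are its *acyclic moral orientations* (AMOs): the acyclic orientations in which every parent set $\mathrm{Pa}(v)$ is a clique. Their number is $\mathrm{Size}(G)$.

A vertex set is *initial* in an AMO if no edge enters it from outside. For a clique $X$, let $P_G(X)$ be the number of AMOs in which $X$ is initial and has a prescribed internal order. Reordering an initial clique gives another AMO, so the choice of order does not matter. In particular, $P_G(\emptyset)=\mathrm{Size}(G)$.

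The following facts are standard.

**Lemma 2.1.** *Let $G$ be a UCCG.*

*(i) An orientation of $G$ is acyclic if and only if it has no directed triangle.*

*(ii) In an AMO, every vertex in the component of $G-\mathrm{Pa}(x)$ containing $x$ is reachable from $x$. In particular, there is a unique source, and it reaches every vertex.*

*(iii) $P_G(X)\ge1$ for every clique $X$.*

### 2.2. Clique Trees

A *clique tree* $T$ has the $m\le|V|$ maximal cliques of $G$ as its nodes, and the nodes containing any given vertex form a subtree. One can be found in linear time (Blair & Peyton, 1993).

We call the nodes and edges of $T$ its *cells*. The *label* $X_c$ of a node is its clique. The label of an edge is its *separator*, the intersection of the cliques at its ends. Put $\mathrm{sgn}(c)=1$ for nodes and $\mathrm{sgn}(c)=-1$ for edges.

The *containment table* records, for every pair of cells, whether one label contains the other. We write $\sigma$ for the number of distinct separator sizes.

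### 2.3. Running Time and Hardness Hypotheses

Time is measured on a random access machine with words of logarithmic length, and $\mathrm{Size}(G)$ must be output in binary. The notation $\widetilde{\mathcal O}$ hides polylogarithmic factors. The exponent of matrix multiplication is $\omega$; a recent preprint gives $\omega\le9/4$ (OpenAI, 2026).

As is customary, *combinatorial* is an informal term for algorithms that do not use fast matrix multiplication or similar algebraic methods. We allow fast multiplication of integers. All the counting algorithms cited in Section 1 are combinatorial.

The following hypotheses concern $\nu$-vertex graphs and are asserted for every $\varepsilon>0$.

- **(H1) Triangle detection.** No algorithm detects a triangle in time $\mathcal O(\nu^{\omega-\varepsilon})$ (see Nogler et al., 2026).
- **(H2) Combinatorial triangle detection.** No combinatorial algorithm detects a triangle in time $\mathcal O(\nu^{3-\varepsilon})$. This is equivalent to the Boolean matrix multiplication conjecture (Vassilevska Williams & Williams, 2018).
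- **(H3) Combinatorial clique detection.** For no fixed $\kappa\ge3$ does a combinatorial algorithm detect a $\kappa$-clique in time $\mathcal O(\nu^{\kappa-\varepsilon})$ (see Abboud et al., 2018).

Several other hypotheses were refuted in 2026, among them the clique hypothesis for unrestricted algorithms (see Bringmann & Gorbachev, 2026, Section 1.3). We do not assume it. To our knowledge (H1)–(H3) remain open. Our reductions themselves are unconditional and deterministic, and use only schoolbook arithmetic.

## 3. The Cost of Clique-Picking

When a maximal clique $K$ is made initial, the undirected edges that remain outside $K$ form a collection $\mathcal C_G(K)$ of smaller UCCGs. Wienöbst et al. (2023) evaluate

$$
\mathrm{Size}(G)=\sum_K\phi(K)\prod_{J\in\mathcal C_G(K)}\mathrm{Size}(J),
$$

where $\phi(K)$ counts the orders of $K$ that are not charged to another clique. Liu et al. (2025) obtain all the collections $\mathcal C_G(K)$ in $\mathcal O(m^2)$ steps by moving the root along the clique tree and comparing separators.

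There are thus two kinds of work: finding the subproblems, and combining their sizes. The containment table answers every comparison needed for the first kind. Our lower bounds concern the second.

## 4. The Lower Bounds

**Theorem 4.1.** *Given a graph $\Gamma$ on $\nu$ vertices, one can construct in time $\widetilde{\mathcal O}(\nu^2)$ a UCCG $G$ with $\mathcal O(\nu\log\nu)$ vertices and $\sigma\le9$, together with a clique tree and its containment table. From $\mathrm{Size}(G)$, the number of triangles at every vertex of $\Gamma$ can be computed in time $\widetilde{\mathcal O}(\nu^2)$.*

*Consequently, suppose an algorithm computes $\mathrm{Size}(G)$ on such inputs in time $\mathcal O(|V|^\gamma)$, where $\gamma\ge2$. Then $\gamma\ge\omega$ under (H1). If the algorithm is combinatorial, then $\gamma\ge3$ under (H2).*

The graphs in Theorem 4.1 are dense. The next theorem gives a bound that is superquadratic in the length of the whole input.

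**Theorem 4.2.** *Fix $0<\varepsilon\le\beta\le1$ and $\delta>0$. Suppose an algorithm computes $\mathrm{Size}(G)$ in time $\mathcal O(|V|^{2+\beta-\varepsilon})$ for all UCCGs such that*

$$
|E|\le2|V|,\qquad \text{every clique has at most }|V|^\delta\text{ vertices},\qquad \log_2\mathrm{Size}(G)\le|V|^\beta. \tag{1}
$$

*Then, for infinitely many $\kappa$, the $\kappa$-cliques of a $\nu$-vertex graph can be counted in time $\mathcal O(\nu^{(1-\varepsilon/4)\kappa})$ with one call to this algorithm. In particular, under (H3) no such combinatorial algorithm exists.*

Applications often need a ratio of counts. If it is wanted exactly, this is no easier.

**Corollary 4.3.** *Theorems 4.1 and 4.2 also hold for computing, as a fraction in lowest terms, the probability that one specified edge has a specified direction in a uniformly random AMO.*

Both theorems use the reduction outlined in Algorithm 1. The next two sections explain its steps.

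---

**Algorithm 1** Triangles-from-Size

**Input:** A containment instance $(\mathcal A,\mathcal B,\mathcal C)$ (Definition 6.1).
**Output:** The number $t_u$ of triangles at each $u\in\mathcal A$.

1. Choose a prime $p_u$ and a prime gadget for each $u\in\mathcal A$ (Lemma 5.6).
2. Build the hub graph $G$ of Section 6.1.
3. Obtain $\mathrm{Size}(G)$ from the counting algorithm.
4. For each $u$, reduce $\mathrm{Size}(G)$ modulo $p_u$ and solve (6) for $t_u$.

---

## 5. Hub Graphs and Prime Gadgets

We first describe graphs whose class size is a sum over chains of sets.

**Definition 5.1.** (Hub graph) Let $Q$ be a clique. For each index $i$, let $S_i$ be a nonempty proper subset of $Q$, called an *anchor*, and let $H_i$ be a UCCG, called a *piece*. The *hub graph* is the disjoint union of $Q$ and the pieces, with all edges between $S_i$ and $H_i$ added for each $i$.

A hub graph is a UCCG, since chordality is preserved by joining a clique and by gluing along cliques.

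For $g\ge1$, let $b_H(g)$ be the number of AMOs of the join of $H$ with a $g$-clique in which at least one edge points from $H$ into the clique. A *chain* is a possibly empty sequence $(i_1,\dots,i_q)$ with $S_{i_1}\subsetneq\dots\subsetneq S_{i_q}$. We set $S_{i_0}=\emptyset$.

**Theorem 5.2.** *For a hub graph $G$,*

$$
\mathrm{Size}(G)=\sum_{(i_1,\dots,i_q)}\bigl(|Q|-|S_{i_q}|\bigr)!\ \prod_{j=1}^q b_{H_{i_j}}\bigl(|S_{i_j}|-|S_{i_{j-1}}|\bigr)\prod_{i\notin\{i_1,\dots,i_q\}}\mathrm{Size}(H_i), \tag{2}
$$

*where the sum is over all chains. The term of a chain counts the AMOs in which exactly the pieces of that chain send an edge into $Q$.*

Suppose a prime $p$ divides $\mathrm{Size}(H_i)$. Then every chain that omits $i$ vanishes from (2) modulo $p$, so the prime forces the chain through $i$. To use this for many primes, we need small pieces with a prescribed prime factor. We also need the relevant values of $b_{H_i}$ to be nonzero modulo $p$.

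**Lemma 5.3.** *Let $N_k(H)$ be the number of pairs consisting of an AMO of $H$ and an initial clique of size $k$ in it. Then*

$$
b_H(g)=g!\sum_{k\ge1}\binom{g+k-1}{k}N_k(H).
$$

*In particular, a single vertex has $b_H(g)=\ell(g):=g\cdot g!$.*

A *book* consists of two adjacent *spine* vertices and three pairwise nonadjacent *pages*, each adjacent to both spine vertices. It has four AMOs with a given spine vertex as source, and two with a given page as source. This factor of two lets a row of books spell out a binary number.

**Definition 5.4.** (Gadget) Let $L\ge1$ and $0\le y<2^{L+1}$. Take books $B_1,\dots,B_L$ such that $z_{j-1}$ is a page of $B_j$ and $z_j$ is a spine vertex of $B_j$, and which are otherwise disjoint. For $j=0,\dots,L$, attach a leaf to $z_j$ if the binary expansion of $y$ contains $2^j$. The resulting UCCG is $H(L,y)$.

**Proposition 5.5.** *The graph $H=H(L,y)$ has $\mathcal O(L)$ vertices and edges, and*

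$$
\mathrm{Size}(H)=2^L\,(6\cdot2^L-5+y), \tag{3}
$$

$$
b_H(g)=g!\left[g(g+2)\,\mathrm{Size}(H)+\binom{g+1}{2}2^L\bigl((3g+1)(2^L-1)-2\bigr)\right]. \tag{4}
$$

The second term in (4) does not depend on $y$, so almost every prime in the available range is usable. For $L\ge3$ and a prime $p\in(6\cdot2^L,7\cdot2^L]$, define the *prime gadget*

$$
H^p=H(L,\,p-6\cdot2^L+5).
$$

By (3), $\mathrm{Size}(H^p)=2^Lp$.

**Lemma 5.6.** *There is a constant $L_0\ge3$ with the following property. Let $L\ge L_0$ and $r\le2^{L/2}$, and let $g_1,g_2\ge1$ satisfy $3g_i+1\le2^L$. In time $\widetilde{\mathcal O}(2^L)$ one can find $r$ distinct primes $p\in(6\cdot2^L,7\cdot2^L]$ such that $p$ divides neither $b_{H^p}(g_1)$ nor $b_{H^p}(g_2)$.*

## 6. Reading Triangles from Residues

**Definition 6.1.** (Containment instance) A *containment instance* consists of three nonempty families $\mathcal A,\mathcal B,\mathcal C$, each with at most $n$ members. Every member $x$ carries two sets $O_x,I_x\subseteq[d]=\{1,\dots,d\}$. Within each family the sets $O_x$ have a common size, denoted $h_{\mathcal A},h_{\mathcal B},h_{\mathcal C}\ge1$. Write $x\rightsquigarrow y$ if $O_x\subseteq I_y$. For $u\in\mathcal A$, put

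$$
t_u=\bigl|\{(v,w)\in\mathcal B\times\mathcal C:\ u\rightsquigarrow v\rightsquigarrow w\rightsquigarrow u\}\bigr|.
$$

We also write $r=|\mathcal A|$ and $h=\max(h_{\mathcal A},h_{\mathcal B},h_{\mathcal C})$.

Chains in (2) naturally describe paths $u\rightsquigarrow v\rightsquigarrow w\rightsquigarrow u'$. The difficulty is to enforce $u'=u$. We do so by placing the same prime gadget at both copies of $u$.

### 6.1. The Graph

Pad each $I_x$ to a set $I_x^+=I_x\cup\{d+1,\dots,2d-|I_x|\}$ of size $d$. Let $Q_j=[2d]\times\{j\}$, and take the hub

$$
Q=Q_1\cup Q_2\cup Q_3\cup\{x_0\},\qquad |Q|=6d+1.
$$

The anchors and pieces form four layers.

| Layer | Index | Anchor | Anchor size | Piece |
|---|---|---|---|---|
| 1 | $u\in\mathcal A$ | $O_u\times\{1\}$ | $s_1=h_{\mathcal A}$ | $H^{p_u}$ |
| 2 | $v\in\mathcal B$ | $(I_v^+\times\{1\})\cup(O_v\times\{2\})$ | $s_2=d+h_{\mathcal B}$ | one vertex |
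| 3 | $w\in\mathcal C$ | $Q_1\cup(I_w^+\times\{2\})\cup(O_w\times\{3\})$ | $s_3=3d+h_{\mathcal C}$ | one vertex |
| 4 | $u\in\mathcal A$ | $Q_1\cup Q_2\cup(I_u^+\times\{3\})$ | $s_4=5d$ | $H^{p_u}$ |

Here $L$ is the least integer $L\ge L_0$ with $2^L\ge\max(n^2,6d)$. The primes $p_u$ come from Lemma 5.6 with $g_1=s_1$ and $g_2=s_4-s_3$, both of which are at most $2d-1$.

Finally, add $\lambda\ge1$ single-vertex pieces with anchor $\{x_0\}$. These *padding leaves* serve to make the graph sparse. Call the resulting hub graph $G$.

### 6.2. The Residues

We have $s_1<s_2<s_3<s_4$, and the anchors are nested as follows:

$$
\begin{aligned}
&\text{the anchor of $x$ in layer $j$ lies in that of $y$ in layer $j+1$ iff } x\rightsquigarrow y;\\
&\text{every anchor in layer $j$ lies in every anchor in a layer } j'\ge j+2.
\end{aligned} \tag{5}
$$

The anchor $\{x_0\}$ is incomparable with all anchors in the four layers.

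Write $b_u=b_{H^{p_u}}$ and $\Lambda_u=\prod_{u'\ne u}(2^Lp_{u'})^2$. Let $d_u^+$ count the $v\in\mathcal B$ with $u\rightsquigarrow v$, and let $d_u^-$ count the $w\in\mathcal C$ with $w\rightsquigarrow u$.

**Theorem 6.2.** *For each $u\in\mathcal A$,*

$$
\begin{aligned}
\mathrm{Size}(G)\equiv\Lambda_u\,(d+1)!\,b_u(s_1)\Bigl[\,&b_u(s_4-s_1)+d_u^+\,\ell(s_2-s_1)\,b_u(s_4-s_2)\\
&+d_u^-\,\ell(s_3-s_1)\,b_u(s_4-s_3)\\
&+t_u\,\ell(s_2-s_1)\,\ell(s_3-s_2)\,b_u(s_4-s_3)\Bigr]\pmod{p_u},
\end{aligned} \tag{6}
$$

*and this congruence determines $t_u$. Apart from its one call, Algorithm 1 takes time $\widetilde{\mathcal O}(n^2h+d^2+\lambda)$.*

**Proposition 6.3.** *The graph $G$ has $\lambda+\mathcal O(d+nL)$ vertices and $\lambda+\mathcal O(d^2+dnL)$ edges. Its cliques have at most $6d+2$ vertices, it has $\sigma\le9$, and*

$$
\log_2\mathrm{Size}(G)=\mathcal O\bigl((r+d)L+\log\lambda\bigr).
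$$

For Theorem 4.1, the members of the three families are the vertices of $\Gamma$. For Theorem 4.2 they are cliques of $\Gamma$. In that case $d$ is far smaller than $n$, so $G$ has far fewer than $n^2$ edges.

## 7. A Matching Algorithm

We now show that the exponents in Section 4 are attained. Following the idea of Liu et al. (2025), we reuse work when the root crosses an edge of the clique tree. Here the objects transferred are the counts themselves. Two identities are needed.

**Lemma 7.1.** *For every clique $S$ of $G$, including $S=\emptyset$,*

$$
P_G(S)=\sum_{c:\,S\subseteq X_c}\mathrm{sgn}(c)\,(|X_c|-|S|)!\;P_G(X_c).
$$

For a subtree $F$ of $T$, let $G_F$ be the subgraph induced by the union of its labels. It is a UCCG with clique tree $F$.

**Lemma 7.2.** *Let $e$ be an edge of $T$ whose separator $S$ has minimum size, and let $F,F'$ be the components of $T-e$. For every clique $X$ of $G_F$ with $|X|\ge|S|$,*

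$$
P_G(X)=P_{G_F}(X)\,P_{G_{F'}}(S).
$$

An *$s$-cluster* is a component of $T$ after all edges with separator size at most $s$ are deleted. Each $(s-1)$-cluster $U$ is thus a tree of $s$-clusters, joined by edges with separator size $s$. For such an edge $e$ and an $s$-cluster $F$ that it touches, put

$$
\alpha(F,e)=P_{G_F}(X_e),\qquad \mu(F)=\prod_{F'\ne F}\alpha\bigl(F',e(F',F)\bigr).
$$

The product runs over the other $s$-clusters of $U$, and $e(F',F)$ is the edge leaving $F'$ towards $F$. If $e$ joins $F$ and $F'$, only one factor changes when the root moves across $e$:

$$
\mu(F')=\mu(F)\,\alpha(F,e)/\alpha(F',e). \tag{7}
$$

---

**Algorithm 2** Count-Transfer

**Input:** A UCCG $G$ with clique tree $T$.
**Output:** $\mathrm{Size}(G)$.

1. Set $\pi(c)\leftarrow1$ for every node $c$.
2. For each separator size $s$, in decreasing order:
   - (a) For each edge $e$ with $|X_e|=s$ and both $s$-clusters $F$ that it touches, set
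     $\alpha(F,e)\leftarrow\sum_{c\in F:\,X_e\subseteq X_c}\mathrm{sgn}(c)\,(|X_c|-s)!\,\pi(c)$.
   - (b) In each $(s-1)$-cluster containing such an edge, compute one value of $\mu$ directly and the others by (7).
   - (c) For each $s$-cluster $F$ treated in (b), multiply $\pi(c)$ by $\mu(F)$ for all $c\in F$. For each edge $e$ in (a), set $\pi(e)\leftarrow\mu(F)\,\alpha(F,e)$, using either of its clusters.
3. Return $\sum_c\mathrm{sgn}(c)\,|X_c|!\,\pi(c)$.

---

**Theorem 7.3.** *Algorithm 2 returns $\mathrm{Size}(G)$. Given the containment table and a table of factorials, it uses $\mathcal O(m^2)$ arithmetic operations. Including all preprocessing, it can be implemented*

*(i) combinatorially in time $\widetilde{\mathcal O}(|V|+|E|+m^2\log\mathrm{Size}(G))$;*

*(ii) with fast matrix multiplication in time $\mathcal O((\sigma+1)|V|^{\omega+\varepsilon})$, for every $\varepsilon>0$.*

Bound (i) is $\widetilde{\mathcal O}(|V|^3)$ on all graphs and $\widetilde{\mathcal O}(|V|^{2+\beta})$ on the class (1). Bound (ii) has exponent $\omega$ on the graphs of Theorem 4.1.

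## 8. Conclusion

The size of a MEC can be obtained with quadratically many arithmetic operations, yet its binary expansion can encode a triangle or clique count. Under (H3), the combinatorial complexity of exact counting is cubic even on sparse graphs, so no combinatorial refinement of Clique-Picking can be nearly quadratic.

The lower bounds are conditional and concern exact answers. They say nothing about approximation or sampling. For unrestricted algorithms, we have not determined the exponent on sparse graphs or on graphs with many separator sizes.

## A. Notation List

| Notation | Meaning |
|---|---|
| $P_G(X)$ | Number of AMOs in which the clique $X$ is initial, in a fixed order |
| $X_c$, $\mathrm{sgn}(c)$ | Label and sign of a cell of the clique tree |
| $m$, $\sigma$ | Numbers of maximal cliques and of distinct separator sizes |
| $Q$, $S_i$, $H_i$ | Hub, anchors and pieces |
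| $b_H(g)$ | Number of AMOs of $H$ joined to a $g$-clique that have an edge into the clique |
| $\ell(g)$ | $g\cdot g!$ |
| $H^p$ | Prime gadget, of class size $2^Lp$ |
| $t_u$ | Number of triangles at $u$ in a containment instance |

## B. Technical Proofs

*Proof of Lemma 2.1.* (i) A shortest directed cycle has no chord, so it is a triangle.

(ii) Let $z$ be unreachable from $x$ and adjacent to the last vertex of a directed path $x=v_0\to\dots\to v_j$. Then $z\to v_j$. If $j\ge1$, the two parents $z$ and $v_{j-1}$ of $v_j$ are adjacent, so $z\to v_{j-1}$. By induction, $z\in\mathrm{Pa}(x)$. Hence no edge of $G-\mathrm{Pa}(x)$ leaves the set reachable from $x$.

(iii) Root a clique tree at a node containing $X$. List $X$, then the rest of the root, then the new vertices of each other node from the top down. The earlier neighbours of a vertex lie in the first node containing it, so this order defines an AMO. $\square$

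*Proof of Theorem 5.2.* Consider an orientation whose restrictions to $Q$ and to each $S_i\cup V(H_i)$ are AMOs. Every triangle lies in one of these sets, so the orientation is acyclic by Lemma 2.1(i). It is an AMO exactly when neither of the following occurs:

- (a) some $x\in Q$ has one parent in $H_i$ and another in $Q\setminus S_i$;
- (b) some $x\in Q$ has parents in two different pieces.

Let $Y_i\subseteq S_i$ be the set of hub vertices with a parent in $H_i$, and call $i$ *active* if $Y_i\neq\emptyset$. If $v\in H_i$ and $v\to x\to x'$ with $x,x'\in S_i$, then $v\to x'$ by acyclicity. So $Y_i$ is a final segment of $S_i$ in the order of $Q$. For active $i$, it contains the last vertex of $S_i$.

It follows that (a) is avoided exactly when every active anchor is a prefix of the order of $Q$. Assume this. Condition (b) is avoided exactly when the sets $Y_i$ are pairwise disjoint. Disjointness forces the active anchors to be distinct, so the active indices form a chain $(i_1,\dots,i_q)$. The final segment $Y_{i_j}$ avoids the last vertex of $S_{i_{j-1}}$ exactly when it lies in $R_j=S_{i_j}\setminus S_{i_{j-1}}$. Thus disjointness is equivalent to $Y_{i_j}\subseteq R_j$ for all $j$.

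Now fix the chain. The following edges are forced:

- from $S_{i_{j-1}}$ to $R_j\cup V(H_{i_j})$, for each $j$;
- from $S_{i_q}$ to the rest of $Q$;
- from $S_i$ to $H_i$, for each inactive $i$.

Adding an ordered initial clique that is adjacent to all other vertices neither creates nor destroys the AMO property. The remaining choices are therefore independent. They consist of an AMO on each $R_j\cup V(H_{i_j})$ with an edge from the piece into $R_j$, an order of $Q\setminus S_{i_q}$, and an AMO of each inactive piece. Multiplying their numbers gives the term in (2). $\square$

*Proof of Lemma 5.3.* Order the added clique as $x_1,\dots,x_g$, in one of $g!$ ways, and choose an AMO of $H$. Let $C_j$ be the set of parents of $x_j$ in $H$. By Lemma 2.1(i), the orientation is acyclic exactly when each $C_j$ is initial in $H$ and $C_1\subseteq\dots\subseteq C_g$. It is moral exactly when each $C_j$ is a clique.

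An edge enters the added clique exactly when $k=|C_g|\ge1$. Given $C_g$, the sets $C_1,\dots,C_{g-1}$ form an arbitrary weakly increasing sequence of its $k+1$ prefixes. There are $\binom{g+k-1}{k}$ such sequences. $\square$

*Proof of Proposition 5.5.* First consider one book. If a spine vertex is the source, what remains is a star on four vertices, which has four AMOs. If a page is the source, the spine has two possible orders, and morality makes the other pages sinks. If a triangle is initial in a fixed order, there is exactly one AMO.

The blocks of $H$ are its books and its leaf edges. Let $X$ be a nonempty clique in a block $B$. If $X$ is initial, then it contains the source. By Lemma 2.1(ii), every other block then has its vertex nearest to $B$ as its source. Conversely, AMOs of the blocks with these sources, and with $X$ initial in $B$, combine to an AMO of $H$, because each vertex has parents in at most one block. So $P_H(X)$ is a product over the blocks:

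| $X$ | $P_H(X)$ |
|---|---|
| $z_j$, a leaf at $z_j$, or the other spine vertex of $B_j$ | $4^j\,2^{L-j}=2^{L+j}$ |
| either page of $B_j$ other than $z_{j-1}$ | $2^{L+j-1}$ |
| a triangle of $B_j$ | $4^{j-1}\,2^{L-j}=2^{L+j-2}$ |

Summing over the possible sources gives

$$
a:=\mathrm{Size}(H)=2^L\Bigl(\sum_{j=0}^L2^j+\sum_{j=1}^L2^{j+1}+y\Bigr)=2^L(6\cdot2^L-5+y).
$$

This is (3). For (4) we compute the numbers $N_k$ of Lemma 5.3. Clearly $N_1=a$ and $N_k=0$ for $k>3$. Also

$$
N_3=3!\sum_{j=1}^L3\cdot2^{L+j-2}=9\cdot2^L(2^L-1).
$$

If $v$ is the source, each block containing $v$ has exactly one vertex with parent set $\{v\}$. Hence $N_2=\sum_vk(v)P_H(\{v\})$, where $k(v)$ is the number of blocks at $v$. In

$$
N_2-2a=\sum_v(k(v)-2)\,P_H(\{v\}),
$$

a leaf at $z_j$ contributes $-2^{L+j}$ and raises the contribution of $z_j$ by $2^{L+j}$. The leaves can thus be ignored. Without them, $k(v)=2$ for $z_1,\dots,z_{L-1}$ and $k(v)=1$ elsewhere. Therefore

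$$
N_2-2a=-2^L\Bigl(1+2^L+\sum_{j=1}^L2^{j+1}\Bigr)=-2^L\bigl(5(2^L-1)+2\bigr).
$$

Substituting in Lemma 5.3 and using $\binom{g+2}{3}=\binom{g+1}{2}\frac{g+2}{3}$ gives (4). $\square$

*Proof of Lemma 5.6.* Let $g\in\{g_1,g_2\}$, and let $p$ be a prime in the stated range. It divides $\mathrm{Size}(H^p)$ but none of $g!$, $\binom{g+1}2$ and $2^L$. By (4), it divides $b_{H^p}(g)$ exactly when it divides $(3g+1)(2^L-1)-2$.

This integer is positive and less than $4^L$, so it has at most one prime factor above $2^L$. At most two primes are thus excluded. By the prime number theorem, the range contains at least $2^{L/2}+2$ primes once $L\ge L_0$. A sieve finds them in time $\widetilde{\mathcal O}(2^L)$. $\square$

*Proof of Theorem 6.2.* Since $O_x\subseteq[d]$, we have $O_x\subseteq I_y^+$ exactly when $O_x\subseteq I_y$. Comparing the anchors within $Q_1,Q_2,Q_3$ gives (5).

Reduce (2) modulo $p_u$. A term vanishes unless its chain contains both the layer 1 and the layer 4 piece of $u$. Such a chain has no padding leaf and at most one index in each layer. By (5), the surviving chains are:

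- one chain with no middle index;
- $d_u^+$ chains with a middle index in layer 2 only;
- $d_u^-$ chains with a middle index in layer 3 only;
- $t_u$ chains with both middle indices.

In each case the inactive pieces contribute $\Lambda_u$, and $|Q|-s_4=d+1$. This proves (6).

The coefficient of $t_u$ is invertible modulo $p_u$. Indeed, the primes are distinct and odd, which handles $\Lambda_u$. We have $p_u>6d$, which handles $(d+1)!$ and the values of $\ell$. Lemma 5.6 handles $b_u(s_1)$ and $b_u(s_4-s_3)$. Since $0\le t_u\le n^2<p_u$, the congruence determines $t_u$.

For the running time, we use the size bounds of Proposition 6.3, proved next. The sieve takes $\widetilde{\mathcal O}(n^2+d)$ time, and writing $G$ takes $\widetilde{\mathcal O}(d^2+dn+\lambda)$. All the degrees $d_u^\pm$ take $\mathcal O(n^2h+nd)$. For each $u$, reducing $\mathrm{Size}(G)$ and evaluating the coefficients of (6) modulo $p_u$ by means of (4) takes $\widetilde{\mathcal O}(r+d)$. The total is $\widetilde{\mathcal O}(n^2h+d^2+\lambda)$. $\square$

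*Proof of Proposition 6.3.* The four layers contain $\mathcal O(nL)$ vertices, each with at most $5d$ neighbours in $Q$. This gives the vertex and edge counts.

The maximal cliques are $Q$ and the sets $S_i\cup K$, where $K$ is a maximal clique of $H_i$ and $|K|\le3$. To obtain a clique tree, add $S_i$ to all labels of a clique tree of $H_i$, and attach one of its nodes to $Q$. The separators of a gadget have size one or two. So all separator sizes lie in

$$
\{1,\ s_1,\ s_1+1,\ s_1+2,\ s_2,\ s_3,\ s_4,\ s_4+1,\ s_4+2\}.
$$

An AMO is determined by four pieces of data: its chain, the order of $Q$, the directions of the $\mathcal O(rL)$ edges inside pieces, and the directions of the $\mathcal O(dL)$ edges between $Q$ and the at most four active pieces. There are at most $(n+1)^4+\lambda$ chains. Taking logarithms gives the last claim. $\square$

*Proof of Theorem 4.1.* Identify the vertices of $\Gamma$ with $[\nu]$, and let $\mathcal A,\mathcal B,\mathcal C$ be copies of this set. Put $O_u=\{u\}$, let $I_u$ be the neighbourhood of $u$, and take $\lambda=1$. Then $n=d=\nu$ and $h=1$, and $t_u$ is twice the number of triangles at $u$. Theorem 6.2 and Proposition 6.3 give all the stated bounds except the one for the containment table.

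Every label is $Q$ or has the form $S_i\cup Y$, where $Y\subseteq V(H_i)$ and $|Y|\le3$. It thus suffices to compare anchors. Between layers, (5) answers each comparison from the adjacency matrix of $\Gamma$. Within a layer, containment is equality, and equal anchors are found by sorting in time $\widetilde{\mathcal O}(\nu^2)$. There are $\mathcal O(\nu\log\nu)$ cells, so the table takes time $\widetilde{\mathcal O}(\nu^2)$.

An algorithm with exponent $\gamma\ge2$ therefore detects triangles in time $\widetilde{\mathcal O}(\nu^\gamma)$, and the conclusions follow from (H1) and (H2). $\square$

*Proof of Theorem 4.2.* Take any integer $k$ large enough that $k>1/\delta$, $j:=\lfloor\beta k\rfloor\ge1$, and $\kappa:=2k+j\ge84/\varepsilon$. Let $\Gamma$ have vertex set $[\nu]$, with $\nu$ sufficiently large.

Let $\mathcal A$ consist of the $j$-cliques of $\Gamma$, and let $\mathcal B$ and $\mathcal C$ consist of its $k$-cliques. If a family is empty, there is no $\kappa$-clique. Otherwise, for a clique $x$, put $O_x=x$ and let $I_x$ be the set of vertices adjacent to every vertex of $x$. Then $x\rightsquigarrow y$ exactly when $x$ and $y$ are disjoint and $x\cup y$ is a clique. Hence

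$$
\sum_{u\in\mathcal A}t_u=\frac{\kappa!}{j!\,k!\,k!}\cdot\#\{\kappa\text{-cliques of }\Gamma\}.
$$

We may take $n=\nu^k$, and we have $r\le\nu^j$, $d=\nu$ and $h=k$. Without padding, $G$ has $\mathcal O(\nu^{k+1}\log\nu)$ vertices and edges. Choose $\lambda$ so that $|V|=\nu^{k+2}$. By Proposition 6.3,

$$
|E|\le2|V|,\qquad 6\nu+2\le|V|^\delta,\qquad \log_2\mathrm{Size}(G)=\mathcal O(\nu^j\log\nu)\le|V|^\beta .
$$

So $G$ satisfies (1).

The call takes time $\mathcal O(\nu^{(k+2)(2+\beta-\varepsilon)})$. Since $\varepsilon\le\beta$, this dominates the remaining work, which is $\widetilde{\mathcal O}(\nu^{2k}+\nu^{k+2})$. Finally, $(2+\beta)k<\kappa+1$ and $\kappa\le3k$, so

$$
(k+2)(2+\beta-\varepsilon)\le\kappa+7-\varepsilon\kappa/3\le(1-\varepsilon/4)\kappa. \qquad\square
$$

*Proof of Corollary 4.3.* Fix a padding leaf $z$. The only chain containing $z$ consists of $z$ alone. By Theorem 5.2, the number of AMOs with $z\to x_0$ is

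$$
W=(6d)!\prod_{u\in\mathcal A}(2^Lp_u)^2.
$$

Dividing $W$ by the probability of $z\to x_0$ gives $\mathrm{Size}(G)$. All integers involved have $\widetilde{\mathcal O}(r+d)$ bits. Schoolbook arithmetic therefore takes time $\widetilde{\mathcal O}((r+d)^2)$, which is within the bound of Theorem 6.2. $\square$

*Proof of Lemma 7.1.* Fix an AMO, and write $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$. Every function $f$ on vertex sets satisfies

$$
\sum_c\mathrm{sgn}(c)f(X_c)=f(\emptyset)+\sum_v\bigl(f(\mathrm{Fa}(v))-f(\mathrm{Pa}(v))\bigr). \tag{8}
$$

This is the known formula for the standard imset of a chordal graph (Studený, 2005). To verify it, it suffices to take $f(X)=\mathbf 1[Y\subseteq X]$, since these functions span all functions. If $Y$ is not a clique, both sides vanish. If $Y$ is a clique, the cells whose labels contain it form a nonempty subtree, so the left side is one. The right side is also one: the only contribution comes from the last vertex of $Y$, or from $f(\emptyset)$ if $Y$ is empty.

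Now suppose $S$ is initial, and take $f(X)=\mathbf 1[S\subseteq X\text{ and }X\text{ is initial}]$. By acyclicity, $\mathrm{Fa}(v)$ is initial exactly when $\mathrm{Pa}(v)$ is. So the term of $v$ can be nonzero only if $v\in S\subseteq\mathrm{Fa}(v)$. This means that $v$ is the last vertex of $S$. In that case $\mathrm{Fa}(v)=S$ and the term is one. The right side of (8) is therefore one, also when $S=\emptyset$.

Sum (8) over the $P_G(S)$ AMOs in which $S$ is initial in a fixed order. A label $X_c\supseteq S$ is initial in exactly $(|X_c|-|S|)!\,P_G(X_c)$ of them. $\square$

*Proof of Lemma 7.2.* The graphs $G_F$ and $G_{F'}$ meet in $S$, and no edge joins $G_F-S$ to $G_{F'}-S$. Take an AMO of $G$ in which $X$ is initial. We claim that $S$ is initial in its restriction to $G_{F'}$.

Otherwise there is an edge $y\to x$ with $x\in S$ and $y$ in $G_{F'}-S$. Let $Z$ be the set of parents of $x$ in $G_F$. These are adjacent to $y$, so $Z\subseteq S\setminus\{x\}$. Every label of $F$ has at least $|S|>|Z|$ vertices, so $G_F-Z$ is connected. By Lemma 2.1(ii), applied to $G_F$, the vertex $x$ reaches all of $G_F-Z$. This includes a vertex of $X$, because $|X|>|Z|$. As $X$ is initial, it contains $x$, and hence $y$. But $y$ is not in $G_F$, a contradiction.

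Conversely, take an AMO of $G_F$ with $X$ initial, and an AMO of $G_{F'}$ with $S$ initial in the order induced by the first. Their union is acyclic, and each parent set is inherited from one of the two. So the union is an AMO of $G$ with $X$ initial. This bijection proves the formula. $\square$

*Proof of Theorem 7.3.* We maintain the following invariant: before the round for $s$, every cell $c$ of every $s$-cluster $F$ has $\pi(c)=P_{G_F}(X_c)$. It holds initially, when the clusters are single nodes. Step (a) is then correct by Lemma 7.1. The divisions in (7) are valid by Lemma 2.1(iii).

Let $F$ be an $s$-cluster of an $(s-1)$-cluster $U$ treated in the round. Remove the other $s$-clusters of $U$ one leaf at a time, applying Lemma 7.2 at each removal. For every clique $X$ of $G_F$ with $|X|\ge s$, this gives

$$
P_{G_U}(X)=\mu(F)\,P_{G_F}(X).
$$

All labels in $U$ have size at least $s$, so step (c) restores the invariant. After the last round there is one cluster, namely $T$. Lemma 7.1 with $S=\emptyset$ then gives the output.

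Let $m_s$ be the number of edges with separator size $s$. In round $s$, first compute $y_c=\mathrm{sgn}(c)(|X_c|-s)!\,\pi(c)$ for the cells involved. Step (a) multiplies this vector by a zero–one matrix with $2m_s$ rows and fewer than $2m$ columns. Everything else in the round takes $\mathcal O(m)$ operations. Since $\sum_sm_s=m-1$, there are $\mathcal O(m^2)$ operations in total.

(i) The values $\pi(c)$ never decrease, and $|X_c|!\,P_G(X_c)\le\mathrm{Size}(G)$. Each $\alpha$ and $\mu$ is a factor of some value of $\pi$. So all integers have $\mathcal O(\log\mathrm{Size}(G)+\log m)$ bits. Each operation takes time nearly linear in this length (Schönhage & Strassen, 1971).

If the largest clique has $k$ vertices, then $k!\le\mathrm{Size}(G)$ and $\binom k2\le|E|$. Hence the containment table costs $\widetilde{\mathcal O}(m^2k)$ and the factorials cost $\widetilde{\mathcal O}(k^2)$. Both are within the stated bound.

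(ii) One product of incidence matrices gives the sizes of all intersections of labels, and hence the containment table. In each round, split every $y_c$ into $\mathcal O(|V|)$ signed digits of $\mathcal O(\log|V|)$ bits. Step (a) becomes one product of integer matrices of order $\mathcal O(|V|)$ with logarithmic-length entries, followed by carrying. The carries and the remaining operations of the round take time $\widetilde{\mathcal O}(|V|^2)$. There are $\sigma$ rounds. $\square$

## C. Working Examples

**A prime selecting chains.** The gadget $H=H(2,0)$ has nine vertices and $\mathrm{Size}(H)=76=4\cdot19$. By (4),

$$
b_H(1)=268,\qquad b_H(2)=1672,\qquad b_H(3)=10872.
$$

Take $Q=\{1,2,3,4\}$. Attach copies of $H$ at $\{1\}$ and at $\{1,2,3\}$, and attach $t$ single vertices at $\{1,2\}$. Formula (2) gives

$$
\mathrm{Size}(G)=1535200+240240\,t\equiv4t\pmod{19}.
$$

Only chains through both gadgets can survive modulo $19$. They contribute $268\cdot1672+268^2\,t\equiv4t$, as expected.

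**Algorithm 2.** The running example of Liu et al. (2025) has maximal cliques $abc$, $bcd$, $be$, $ef$, $bgj$, $bgi$ and $bhj$. The round $s=2$ leaves all values equal to one.

In the round $s=1$, the clusters are $\{abc,bcd\}$, $\{bgj,bgi,bhj\}$, $\{be\}$ and $\{ef\}$. Their values of $\alpha$ are $3,4,1,1$, so their values of $\mu$ are $4,3,12,12$. Each of the three separators of size one receives the value $12$. The output is

$$
4\,(2\cdot3!-2!)+3\,(3\cdot3!-2\cdot2!)+2\cdot12\cdot2!-3\cdot12=94.
$$
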